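# Boolean Games: How Many Agents Must Be Inhibited to Infer Their Goals?

Claude

*Autonomous unpublished manuscript*

## Abstract

A PRINCIPAL can infer the goals in a Boolean game by imposing taxes and observing equilibria, provided that it may inhibit agents. We determine how many agents it must be able to inhibit at once when the goals are arbitrary functions of known sets of variables. The answer is an exact formula involving a hat guessing game. Suppose each agent controls one variable, which belongs to the variable set of its goal. If dependencies between agents are mutual, the formula reduces to maximum matching. Without mutuality, deciding whether a given number of inhibitions suffices is coNEXP-complete, and it is $\Pi_2^p$-complete for goals over at most three variables. To prove this, we show that deciding whether a given number of correct guesses can be guaranteed in the two-color hat game on a digraph is NEXP-complete. We also give a family of games in which the number of queries grows exponentially with the number of inhibitions saved.

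## 1 Introduction

In a Boolean game [Harrenstein *et al.*, 2001], the variables of a propositional language are divided among agents, each of whom wants some formula to be true. An external PRINCIPAL can steer the agents by taxing the values they choose [Wooldridge *et al.*, 2013].

Adiga *et al.* [2020] showed that taxes can also reveal the goals. A taxed game may have no pure equilibrium, so their PRINCIPAL has a second power: it can *inhibit* agents, who then ignore their goals and minimize their taxes. Their algorithms inhibit everyone outside an independent set of the goal overlap graph, which can mean almost everyone. They acknowledge that this is a great deal of control, and show by example that some control is needed.

We treat this control as the resource to be minimized. If queries are free, what is the smallest $b$ such that all goals can be inferred with at most $b$ agents inhibited in each query? We call it the **inhibition number**. The questions we address are how it depends on the structure of the game, whether it can be computed, and how many queries it takes to attain it.

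### 1.1 Summary of Results

Throughout, the PRINCIPAL knows the variable set of each goal and must succeed for all goals over these sets.

**An exact formula.** The inhibition number is the maximum, over agents $i$, of the number of agents on which $i$ depends plus the value of a hat guessing game among the remaining agents. General taxes, adaptivity and control over equilibrium selection do not lower it (Section 3).

**Tractable cases.** Call the structure of a game a *unit frame* if each agent controls one variable and that variable is in the variable set of its goal. For unit frames with mutual dependencies, the formula can be evaluated by maximum matching. It can also be evaluated in polynomial time whenever all goals have at most two variables (Section 3).

**Complexity.** Deciding whether the inhibition number is at most $b$ is coNEXP-complete. For goals over at most three variables it is $\Pi_2^p$-complete. Both results hold for unit frames. They follow from our main technical result: the two-color hat guessing problem on digraphs is NEXP-complete, and $\Sigma_2^p$-complete for in-degree at most two (Section 4).

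**Inhibitions versus queries.** For $k$ disjoint groups of three mutually dependent agents in a unit frame, the inhibition number is $k+1$. For $0\le t<k$, inference with at most $2k-t$ inhibited agents takes $3^t+O(t+1)$ queries, and no fewer than $3^t$ (Section 5).

### 1.2 Related Work

Our query model is that of Adiga *et al.* [2020], who bound the number of queries. Dependency graphs for Boolean games, and the existence of equilibria when they are acyclic, are due to Bonzon *et al.* [2007].

Butler *et al.* [2008] studied the number $H(D)$ of correct guesses that players can guarantee with two hat colors and sight digraph $D$. They proved that it equals the matching number when sight is mutual, and that in general it lies between the cycle packing number and the feedback vertex number. Gadouleau [2018] studied the same quantity, and its analogue for larger alphabets, as the *instability* of a digraph. To our knowledge, the complexity of computing $H(D)$ has remained open.

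The closest complexity results concern Boolean networks. Bridoux *et al.* [2022] proved that it is NEXP-complete to decide whether some network with a given *signed* interaction graph has no fixed point. Bridoux *et al.* [2026] proved NEXP-completeness on unsigned digraphs for other properties, such as having a unique fixed point. Both papers obtain $\Sigma_2^p$-completeness for bounded in-degree, and both require every arc to be used by the network. Hat guessers may ignore any arc, so the behavior of our gadgets must be forced by the count of guesses alone.

Our basic gadget, a four-cycle with its guessing rule, comes from a five-player example of Butler *et al.* What we add is that the rule is forced, that it remains forced when gadgets are composed into trees, and that such trees can encode quantified formulas.

## 2 Definitions and Preliminaries

**Frames and games.** Let $\mathbb B=\{0,1\}$. Sums of Boolean values are taken modulo 2. A **frame** $F$ consists of a set $V$ of agents, a partition of a finite set $\Phi$ of variables into control sets $\Phi_i$, and sets $\Gamma_i\subseteq\Phi$, for $i\in V$. A **game on $F$** gives each agent a goal $\gamma_i:\mathbb B^{\Gamma_i}\to\mathbb B$. A goal need not depend on every variable of $\Gamma_i$. In particular it may be constant, as in [Adiga *et al.*, 2020].

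**Queries and responses.** A **query** $(I,\tau)$ consists of a set $I$ of inhibited agents and a taxation scheme $\tau$, which assigns different costs to the two values of each variable. An uninhibited agent first tries to satisfy its goal and then to minimize the tax on its own variables. An assignment is an **equilibrium** if every inhibited agent chooses the cheaper values and every uninhibited agent plays a best response.

The response to a query is an arbitrary equilibrium, with a report of which uninhibited agents achieve their goals. If there is none, the response is "No equilibrium". For $x\in\mathbb B^\Phi$, let $\tau_x$ charge 0 for the values in $x$ and 1 for the opposite values.

**Definition 1 (Inhibition number).** *An algorithm has **budget** $b$ if $|I|\le b$ in all its queries. The **inhibition number** $\beta(F)$ is the least budget of an adaptive algorithm that, knowing $F$, outputs all the goals for every game on $F$ and every choice of responses.*

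### 2.1 Additional Definitions

The variables in $A_j=\Phi_j\cap\Gamma_j$ are the **active** variables of agent $j$. Its other variables are **idle**. The **dependency digraph** $D$ has an arc $j\to i$ when $j\ne i$ and $A_j\cap\Gamma_i\neq\emptyset$. Let $N(i)$ be the set of in-neighbors of $i$, and let
$$R_i=V\setminus(N(i)\cup\{i\}).$$

In a **unit frame**, $\Phi_i=\{x_i\}\subseteq\Gamma_i$ for all $i$. Unit frames correspond exactly to loopless digraphs. We write $\nu(D)$ for the maximum number of vertex-disjoint cycles and $\mathrm{fvs}(D)$ for the minimum size of a feedback vertex set.

**Definition 2 (Hat value).** *A **rule** on $S\subseteq V$ gives each $j\in S$ a function $f_j$ that guesses the values of $A_j$ from those variables of $\Gamma_j$ that are active for other agents of $S$. At an assignment to the active variables of $S$, agent $j$ is **wrong** if its guess differs from the values of $A_j$. The **hat value** is*
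$$H(S)=\max_f\ \min_x\ |\{j\in S: j\text{ is wrong at }x\}|.$$

A rule extends to any larger set, so $H$ is monotone in $S$. For a unit frame we write $H(D)$ for $H(V)$. Complementing every guess exchanges right and wrong, so $H(D)$ is the quantity of Butler *et al.*

**A Preliminary Lemma.** An agent is **frustrated** at an assignment if its goal is false but it can make the goal true by changing its own variables. The following facts adapt Lemma 1 and Theorem 1 of Adiga *et al.* [2020].

**Lemma 1.**

1. *In every equilibrium, idle variables take their cheaper values and every frustrated agent is inhibited.*
2. *Under $\tau_x$, if $y$ agrees with $x$ on $\Phi_j$ and $j$ is not frustrated at $y$, then $j$ plays a best response at $y$.*
3. *Let $y$ be an equilibrium of $(I,\tau_x)$, where $N(i)\subseteq I$ and $i\notin I$. Then $\gamma_i(x)=1$ if and only if $i$ achieves its goal at $y$ and $y$ agrees with $x$ on $\Phi_i$.*

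*Proof.* An idle variable affects its owner only through the tax, and an uninhibited frustrated agent would deviate. This gives Part 1. In Part 2, agent $j$ pays nothing and cannot improve the value of its goal.

For Part 3, each variable of $\Gamma_i\setminus\Phi_i$ is idle or belongs to an inhibited agent, so $y$ agrees with $x$ on it. If $\gamma_i(x)=1$, the zero-cost choice is therefore the unique best response of $i$. Conversely, if $y$ also agrees with $x$ on $\Phi_i$, then $\gamma_i(x)=\gamma_i(y)$. ∎

## 3 A Formula for the Inhibition Number

To test a goal at a given point, the PRINCIPAL may have to hold down every agent on which that goal depends. It must also bring the remaining agents to rest, since otherwise it sees nothing. These two costs determine $\beta$.

**Theorem 1.** *For every frame,*
$$\beta(F)=\max_{i\in V}\bigl(|N(i)|+H(R_i)\bigr).$$
*This budget suffices for a nonadaptive algorithm that uses only the schemes $\tau_x$. No smaller budget suffices, even if each response lists all equilibria with their reports.*

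*Proof. Upper bound.* Fix $i$ and $a\in\mathbb B^{\Gamma_i}$. Issue every query $(N(i)\cup J,\tau_x)$ such that $x$ extends $a$, $J\subseteq R_i$ and $|J|\le H(R_i)$. By Lemma 1(3), any equilibrium of one of these queries reveals $\gamma_i(a)$. We show that one exists.

Let $x^0\in\mathbb B^\Phi$ extend $a$. Obtain $y^0$ from $x^0$ by letting $i$ play a best response under $\tau_{x^0}$. Freeze all variables at their values in $y^0$, except for the active variables of agents in $R_i$. No unfrozen variable lies in $\Gamma_i$.

For $j\in R_i$, let $f_j$ return values of $A_j$ that satisfy $\gamma_j$, given the other variables, whenever such values exist. This is a rule on $R_i$. Hence some assignment $y$ that respects the frozen values has a set $J$ of at most $H(R_i)$ wrong agents. No agent of $R_i\setminus J$ is frustrated at $y$.

Let $x$ agree with $x^0$ on $\Phi_i$ and with $y$ elsewhere. Then $x$ extends $a$. Consider $y$ under the query $(N(i)\cup J,\tau_x)$. The inhibited agents choose their cheaper values, and the agents of $R_i\setminus J$ play best responses by Lemma 1(2). So does $i$, whose taxes and relevant variables are the same as at $y^0$. Thus $y$ is an equilibrium.

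*Lower bound.* Suppose $b<|N(i)|+H(R_i)$. We construct two games.

- Each $j\in N(i)$ has the goal $\neg v_j$, for a fixed $v_j\in A_j\cap\Gamma_i$.
- Each $j\in R_i$ has the goal "$A_j$ takes the values guessed by $f_j$", where $f$ is a rule attaining $H(R_i)$.
- Agent $i$ has the goal 0 in the first game, and the conjunction of all variables of $\Gamma_i$ in the second.

Consider a query with $|I|\le b$. If $|I\cap R_i|<H(R_i)$, then at every assignment some uninhibited agent of $R_i$ is wrong, and hence frustrated. Neither game has an equilibrium.

Otherwise some $j\in N(i)$ is uninhibited, so $v_j=0$ in every equilibrium of either game. When $v_j=0$, the goal of $i$ is false in both games whatever $i$ does. The games therefore have the same equilibria and reports, and no query distinguishes them. ∎

**Bounds from cycles.** The bounds on $H$ in the next proof are those of Butler *et al.* [2008] and Gadouleau [2018].

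**Corollary 1.** *For every frame,*
$$\max_i\bigl(|N(i)|+\nu(D[R_i])\bigr)\le\beta(F)\le\max_i\bigl(|N(i)|+\mathrm{fvs}(D[R_i])\bigr).$$
*With the budget on the right, $\sum_i2^{|\Gamma_i|}$ queries suffice.*

*Proof.* On a cycle, choose for each agent an active variable seen by its successor. Let each agent guess that its chosen variable equals that of its predecessor, except for one agent, who guesses the opposite. Some agent on the cycle is always wrong, which gives $H(R_i)\ge\nu(D[R_i])$.

For the upper bound, inhibit $N(i)$ and a minimum feedback vertex set of $D[R_i]$. The uninhibited agents induce an acyclic digraph. Start from the cheaper values and let these agents play best responses in topological order. The result is an equilibrium. By Lemma 1(3), one query reveals each value $\gamma_i(a)$. ∎

**Example 1.** Take the unit frame whose dependency digraph is a directed cycle on $n\ge3$ agents. Each $D[R_i]$ is a path, so $\beta=1$. The goal overlap graph, which joins $i$ and $j$ when $\Gamma_i\cap\Gamma_j\ne\emptyset$, is an $n$-cycle. Every query whose uninhibited agents are independent in that graph inhibits at least $n/2$ agents. □

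**Corollary 2.** *The inhibition number is computable in polynomial time in the following cases.*

1. *$F$ is a unit frame and $D$ is symmetric. Here $\beta(F)=\max_i(|N(i)|+\mu(D[R_i]))$, where $\mu$ is the matching number.*
2. *$|\Gamma_i|\le2$ for every $i$.*

*Proof.* Part 1 follows from Theorem 1 and the theorem of Butler *et al.* that $H=\mu$ for symmetric digraphs. In Part 2, an agent on a cycle has an active variable, and so has at most one in-neighbor. Distinct cycles are therefore disjoint. The bounds of Corollary 1 coincide and are found by counting cycles. ∎

## 4 The Complexity of the Inhibition Number

We now show that Corollary 2 fails badly for unit frames if we drop symmetry, or allow a third variable in each goal.

**Theorem 2.** *Given a loopless digraph $D$ and an integer $h$, deciding whether $H(D)\ge h$ is NEXP-complete. For digraphs of in-degree at most two, it is $\Sigma_2^p$-complete. Both hardness results hold even if the input includes $h-1$ vertex-disjoint cycles and a feedback vertex set of size $h$.*

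**Theorem 3.** *Given a frame $F$ and an integer $b$, deciding whether $\beta(F)\le b$ is coNEXP-complete. For frames with $|\Gamma_i|\le3$ for all $i$, it is $\Pi_2^p$-complete. Both hardness results hold for unit frames.*

Since $\mathrm{NP}\ne\mathrm{NEXP}$, it follows unconditionally that neither $H$ nor $\beta$ is computable in polynomial time. It also follows that $H(D)\ge h$ has no certificates checkable in polynomial time, such as a matching provides in the symmetric case.

The proof has three steps. We first show that a four-cycle can be forced to follow one particular rule. We then compose four-cycles so that the last wrong guess can be guaranteed exactly when a given acyclic network can compute a given function. Finally, we encode quantified formulas in that network. We identify each vertex with its Boolean variable.

**Cells.** A **cell** is a cycle $z_1\to z_2\to z_3\to z_4\to z_1$, together with arcs to all four vertices from a **parent** $w$. No other arcs enter the cell. Indices are cyclic.

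Given a rule and $c\in\mathbb B$, let $Z_c$ be the set of states $z\in\mathbb B^4$ with at most one wrong vertex when $w=c$. The cell is **tight** if some vertex of it is wrong at every $(w,z)$. It is **separating** if it is tight and $Z_0\cap Z_1=\emptyset$.

The **standard rule** is
$$f_1=z_4+w+1,\qquad f_k=z_{k-1}+w\quad(k=2,3,4).$$
Let $g(z)=0$ if the sequence $z_1,z_2,z_3,z_4$ is nondecreasing or nonincreasing, and $g(z)=1$ otherwise. This is the sortedness function familiar from [Ambainis, 2006]. If $z_2=z_4$, the sequence is sorted exactly when $z_3=z_2$. If $z_2\ne z_4$, it is sorted exactly when $z_1=z_2$. Thus
$$g(z)=z_2+\begin{cases}z_3&\text{if }z_2+z_4=0,\\ z_1&\text{if }z_2+z_4=1.\end{cases}\tag{1}$$

To **complement** a vertex is to interchange its two values and rewrite the rule accordingly. This preserves the number of wrong vertices at corresponding assignments, and it preserves the property of being separating.

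**Lemma 2. (Rigidity of a cell)**

1. *Under any rule, each coordinate takes both values on each $Z_c$.*
2. *Under the standard rule, one vertex of the cell is wrong if $g(z)=w$, and three are wrong otherwise.*
3. *The rule of a separating cell becomes standard after complementing some of $z_1,\dots,z_4$.*

*Proof.* For Part 1, fix one coordinate and set the other three to their guesses, in cyclic order.

For Part 2, let $w=0$. The number of wrong vertices is the number of changes in $z_1,\dots,z_4$, plus one if $z_1=z_4$. This is 1 for sorted sequences and 3 for the others. Setting $w=1$ reverses all four guesses.

For Part 3, fix $w=c$. The four guesses are then maps $\mathbb B\to\mathbb B$, and by tightness their composition has no fixed point. Each is therefore a bijection, so $f_k=z_{k-1}+a_k(c)$, where the vector $a(c)\in\mathbb B^4$ has odd weight.

Put $\delta(z)=(z_k+z_{k-1})_{k=1}^4$. The linear map $\delta$ is onto the vectors of even weight, and the indicator vector of the wrong vertices is $\delta(z)+a(c)$.

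Suppose $a(0)+a(1)$ has weight 0 or 2. Then $a(0)+e_j=a(1)+e_k$ for some unit vectors $e_j,e_k$. This vector has even weight, so it equals $\delta(z)$ for some $z$, and $z\in Z_0\cap Z_1$. That contradicts separation, so $a(1)=a(0)+1111$.

Choose $r$ with $\delta(r)=a(0)+e_1$, and put $z'=z+r$. The indicator vector becomes $\delta(z')+e_1+c\cdot1111$, which is that of the standard rule. ∎

**Selector trees.** Take a rooted tree with root $u$ and $m\ge1$ internal nodes, in which each internal node $w$ has two children $w_0,w_1$. For each such $w$, add two **controls** $d_w,d'_w$ and form the cell
$$(z_1,z_2,z_3,z_4)=(w_1,\ d_w,\ w_0,\ d'_w)$$
with parent $w$. The $m$ cells partition the vertices other than $u$. The leaves and the controls are the **terminals**.

Given an assignment $\ell$ to the terminals, work upward and give each internal node the value of $g$ on its cell. Let $G(\ell)$ be the value obtained at $u$. By (1), $G$ has a simple description. Walk down from $u$, moving from $w$ to the child indexed by the **selector** $d_w+d'_w$. Then $G(\ell)$ is the value of the leaf reached, plus the sum of the $d_w$ along the walk.

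A **decoder** is an acyclic digraph $P$ on the terminals, the root $u$ and some new vertices called **relays**. No arc of $P$ enters a terminal or leaves $u$. We say that $P$ **can compute** $G$ if its relays and $u$ can be assigned Boolean functions of their in-neighbors so that $u$ evaluates to $G(\ell)$ for every $\ell$.

Let $D$ be the union of the selector tree and $P$. The cells are $m$ disjoint cycles of $D$. The root and one vertex from each cell form a feedback vertex set of size $m+1$.

**Lemma 3. (Forcing a computation)** *$H(D)\ge m+1$ if and only if $P$ can compute $G$.*

*Proof.* Suppose $P$ can compute $G$. Give the cells the standard rule, let each relay guess the value of its function, and let $u$ guess the negation of its function. Suppose at most $m$ vertices are wrong at some assignment. By Lemma 2(2), every cell has exactly one wrong vertex, and no other vertex is wrong. The first fact gives $u=G(\ell)$ and the second gives $u=1+G(\ell)$, a contradiction.

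Conversely, fix a rule under which at least $m+1$ vertices are always wrong. Call an assignment **regular** if no relay is wrong and each cell has at most one wrong vertex. To build one, choose $u$, choose the states of the cells from the top down in the appropriate sets $Z_c$, and then set the relays to their guesses.

In a regular assignment, each cell must have exactly one wrong vertex and $u$ must be wrong. Hence
$$u=\Psi(\ell)\quad\text{in every regular assignment,}\tag{2}$$
where $\Psi$ is the function that $P$ computes using the guesses of the relays and the negated guess of $u$.

*Every cell is tight.* By Lemma 2(1), the top-down construction can give its parent either value. If the cell had a state with no wrong vertex for that value, we could choose that state and obtain a regular assignment with at most $m$ wrong vertices.

*Every cell is separating.* Otherwise, let $w$ be an internal node closest to $u$ whose cell is not separating. Apply Lemma 2(3) from the top down to make the cells of all proper ancestors of $w$ standard. For each $c\in\mathbb B$, build an assignment $x^c$ as follows.

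- Give the value $c$ to every node on the path from $u$ to $w$.
- In the cell of each proper ancestor $v$ of $w$, set $d_v=0$, let $d'_v$ select the child on the path, and set the other child to 0. By (1) and Lemma 2(2), this state lies in $Z_c$.
- Give the cell of $w$ a state in $Z_0\cap Z_1$, the same for both values of $c$.
- Treat the remaining cells from the top down. Each has the same parent value in $x^0$ and $x^1$, so give it the same state in both, from the appropriate set. Finally, set the relays to their guesses.

Both assignments are regular. They agree on all terminals and differ at $u$, contradicting (2).

We can now apply Lemma 2(3) from the top down to make every cell standard. For any $\ell$, the upward evaluation that defines $G$ then extends to a regular assignment with $u=G(\ell)$. By (2), applied to the rewritten rule, $\Psi=G$. ∎

**Dependency quantified formulas.** An instance of DQBF consists of a Boolean circuit $\varphi(a_1,\dots,a_p,c_1,\dots,c_k)$ and sets $S_1,\dots,S_k\subseteq\{a_1,\dots,a_p\}$. A **solution** is a tuple $\theta$ of functions $\theta_j:\mathbb B^{S_j}\to\mathbb B$ such that
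$$\varphi\bigl(a,\theta_1(a|_{S_1}),\dots,\theta_k(a|_{S_k})\bigr)=1\quad\text{for all }a.$$
Deciding whether a solution exists is NEXP-complete [Peterson *et al.*, 2001]. When all $S_j$ are empty, it is $\Sigma_2^p$-complete [Stockmeyer, 1976].

We may assume that $\varphi$ has $s\ge1$ gates, each a binary function of two distinct inputs or earlier gates, and that its output is a gate. Let $Y$ consist of the inputs and one variable for each gate. Form $4s+1$ clauses over $Y$:

- For each gate and each of the four correct patterns on its two inputs and its output, one clause says that this pattern does not occur.
- One further clause says that the output of $\varphi$ is 1.

An assignment satisfies three of the clauses of a gate if it evaluates that gate correctly, and all four otherwise. For $\sigma\in\mathbb B^Y$ and any tuple $\theta$, define
$$\mathrm{score}_\theta(\sigma)=\#\{\text{clauses true at }\sigma\}+\#\{j:\sigma(c_j)\ne\theta_j(\sigma|_{S_j})\}.$$
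The score is at least $3s$. Equality holds exactly when all gates are correct, the output is 0 and every $c_j$ follows $\theta_j$. Therefore
$$\theta\text{ is a solution}\iff\mathrm{score}_\theta(\sigma)\ge3s+1\text{ for all }\sigma.\tag{3}$$

**The construction.** Let $T$ be a set of $4s+1+k$ **couriers**, one for each clause and one for each $j\in\{1,\dots,k\}$.

Start with a binary tree whose leaves are the elements of $Y$, and give each $y\in Y$ two children $y_0,y_1$. Let each $y_c$ be the root of a binary tree with leaves $p_{t,y,c}$, one for each $t\in T$. Make the whole tree a selector tree.

The controls $d_y,d'_y$ for $y\in Y$ are **public**, and they define $\sigma(y)=d_y+d'_y$. All other controls are **hidden**. A leaf $p_{t,y,c}$ is **live** if $\sigma(y)=c$, and **dead** otherwise. There are always $K=|T|\,|Y|$ live leaves. The walk defining $G$ ends at a live leaf, and the hidden controls can direct it to any live leaf.

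The decoder $P$ has the following relays and arcs. Here "sees" means "has an arc from".

- The courier $t$ of a clause is a relay. For each literal "$y=c$" of the clause, it sees $p_{t,y,c}$, $d_y$ and $d'_y$.
- Courier $j$ is a relay that sees $p_{j,c_j,0}$, $p_{j,c_j,1}$ and the public controls of the variables in $S_j$.
- There are $K-3s-1$ **spare** relays. Each sees all leaves and all public controls.
- The root $u$ sees all relays and all controls.

The construction takes polynomial time. The spare relays fall $3s+1$ short of being able to carry all the live leaves, and the couriers must make up the difference.

**Lemma 4.** *$P$ can compute $G$ if and only if the DQBF instance has a solution.*

*Proof.* Let $\theta$ be a solution. The courier of a clause forwards the leaf corresponding to its first true literal, and sends 0 if there is none. Courier $j$ forwards $p_{j,c_j,c}$ with $c=1+\theta_j(\sigma|_{S_j})$. This leaf is live exactly when $\sigma(c_j)\ne\theta_j(\sigma|_{S_j})$.

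The couriers thus forward $\mathrm{score}_\theta(\sigma)\ge3s+1$ distinct live leaves, and $\sigma$ determines which ones. The spare relays forward the remaining live leaves in a fixed order. From the controls, $u$ knows where the walk ends, which relay carries that leaf, and the sum of the $d_w$ along the walk. It can therefore output $G$.

Conversely, suppose $P$ computes $G$. Set $d_w=0$ for all $w$, so that $G$ is the value of the selected leaf and the public controls are determined by $\sigma$.

Fix $j$ and a value $\alpha$ of $\sigma|_{S_j}$. The output of courier $j$ is then a function $\pi(p_0,p_1)$ of its two leaves $p_c=p_{j,c_j,c}$. We claim that there are $c,\kappa\in\mathbb B$ such that
$$\text{for each value of }p_c,\text{ some value of }p_{1-c}\text{ gives }\pi=\kappa.\tag{4}$$
Indeed, if $c=0$ fails for both values of $\kappa$, then one value of $p_0$ forces $\pi=0$ and the other forces $\pi=1$. So $\pi$ is $p_0$ or its negation, and $c=1$ works. Define $\theta_j(\alpha)$ to be such a $c$.

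Suppose $\theta$ is not a solution. By (3), some $\sigma$ satisfies exactly $3s$ clauses and has $\sigma(c_j)=\theta_j(\sigma|_{S_j})$ for all $j$. Fix this $\sigma$.

Extend each of the $2^K$ assignments to the live leaves as follows. Use (4) to set the dead leaf of each courier $j$ so that its output is the constant $\kappa$ chosen for it. Set all other dead leaves to 0. These choices do not conflict, because different couriers see different leaves.

On these $2^K$ assignments, the couriers $j$ have constant outputs. So do the couriers of false clauses, since all their leaves are dead. At most $3s+(K-3s-1)=K-1$ relays can vary. Two different assignments to the live leaves therefore give the same outputs at all relays.

No relay sees a hidden control. Set the hidden controls to select a live leaf on which the two assignments differ. The root receives the same inputs in both cases, but $G$ takes different values, a contradiction. ∎

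**Proof of Theorem 2.** For membership, guess the truth tables of a rule and check every assignment. This takes nondeterministic exponential time. For bounded in-degree the tables have polynomial total size, which places the problem in $\Sigma_2^p$. Lemmas 3 and 4 give NEXP-hardness with $h=m+1$.

Now let all $S_j$ be empty, so that $\theta$ consists of $k$ bits. The functions assigned to the relays and to $u$ in the first half of Lemma 4 are computable in polynomial time from their inputs and these bits. (When $\theta$ is not a solution, let them take any default values where they are undefined.) We can therefore construct, without knowing $\theta$, polynomial-size circuits of fan-in two for them, each with $k$ extra inputs.

Replace every relay, and $u$, by the graph of its circuit on fresh vertices, keeping the original vertex as the output gate. Make the extra inputs new relays of in-degree zero. Call the resulting decoder $P'$.

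If there is a solution, $P'$ can compute $G$ by assigning its bits to the extra inputs. If $P'$ can compute $G$, then so can $P$, by composing the functions inside each circuit. Every cell vertex has in-degree two, so Lemmas 3 and 4 give $\Sigma_2^p$-hardness for in-degree at most two.

In both reductions, the required cycles and feedback vertex set are those described before Lemma 3. ∎

**Proof of Theorem 3.** By Theorem 1, $\beta(F)>b$ holds exactly when $H(R_i)>b-|N(i)|$ for some $i$. Guessing $i$ and a rule places this condition in NEXP, and in $\Sigma_2^p$ when all $|\Gamma_i|\le3$.

For hardness, let $D$ have in-degree at most $\Delta$. Add a new vertex $o$ and $\Delta$ new vertices with arcs to $o$, and let $F$ be the corresponding unit frame. The new vertices form a separate acyclic component, so under any rule they can all be made right. By monotonicity, $H(R_i)\le H(D)$ for every $i$, with equality for $i=o$. Theorem 1 gives
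$$\beta(F)=\Delta+H(D).$$
Thus $\beta(F)\le\Delta+h-1$ if and only if $H(D)<h$. For $\Delta=2$, all goals have at most three variables. Theorem 2 completes the proof. ∎

## 5 Trading Inhibitions for Queries

With the feedback budget of Corollary 1, goals of bounded size can be inferred with linearly many queries. The algorithm of Theorem 1 may use exponentially many. We show that this can be unavoidable, even when $\beta$ is easy to compute.

Let $F_k$ be the unit frame with $k$ disjoint **triangles** of agents, where each goal is over the three variables of its triangle. The feedback budget is $2k$, while Corollary 2 gives $\beta(F_k)=k+1$.

**Theorem 4.** *For $0\le t\le k-1$, the least worst-case number of queries of a deterministic inference algorithm for $F_k$ with budget $2k-t$ lies between $3^t$ and $3^t+24(t+1)$.*

*Proof. Lower bound.* In each triangle, choose one special agent. It wants the three variables to have odd sum, and the other two agents want even sum. This defines $3^k$ games.

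If a special agent and another agent of its triangle are both uninhibited, one of them is always frustrated. So a query with an equilibrium inhibits someone in every triangle, and where it inhibits only one agent, that agent is the special one. With budget $2k-t$, at least $t$ triangles have only one inhibited agent. Each query therefore has an equilibrium in at most $3^{k-t}$ of the games.

Answer "No equilibrium" to the first $3^t-1$ queries. At least $3^{k-t}\ge3$ games remain consistent with these answers, so the algorithm cannot stop.

*Upper bound.* Consider a triangle in which the taxes favor 0. Best responses are unique, since each agent has one variable. Call an agent **good** if inhibiting it alone leaves the triangle with an equilibrium.

Every triangle has a good agent. Two of its agents have the same best response $c$ when both other variables are 0. Inhibit the third. If $c=0$, then $(0,0)$ is an equilibrium for the pair. Suppose $c=1$. If both respond to 1 with 1, then $(1,1)$ is an equilibrium. Otherwise one of them responds to 1 with 0, and giving it 0 and its partner 1 is an equilibrium.

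A triangle with two inhibited agents always has an equilibrium. By Lemma 1(3), $3\cdot2^3=24$ queries of this kind reveal its goals, provided that the other triangles also have equilibria.

In every query below, $t$ triangles have one inhibited agent and taxes favoring 0. All other triangles have two inhibited agents, so the budget is $2k-t$.

1. Fix a set $X$ of $t$ triangles. Try the $3^t$ choices of one agent from each until an equilibrium appears. This finds a good agent in each triangle of $X$.
2. Keeping these agents inhibited, infer the goals of all triangles outside $X$ simultaneously, using 24 queries. Choose one such triangle $C$, and compute a good agent of $C$ from its goals.
3. For each triangle of $X$ in turn, let $C$ take its place among the $t$ singly inhibited triangles, and infer its goals with 24 queries.

The total is at most $3^t+24(t+1)$. ∎

## 6 Future Work

Our hardness results separate two consecutive values of the inhibition number, so they leave open how well it can be approximated. The budget in Theorem 3 is part of the input, and the complexity for a fixed budget remains to be determined. It would also be useful to know whether mutual dependencies remain tractable when each agent controls two variables, and to find the trade-off between budget and queries for general frames.

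## References

[Adiga *et al.*, 2020] Abhijin Adiga, Sarit Kraus, Oleg Maksimov, and S. S. Ravi. Boolean games: Inferring agents' goals using taxation queries. In *Proc. of IJCAI*, 2020.

[Ambainis, 2006] Andris Ambainis. Polynomial degree vs. quantum query complexity. *Journal of Computer and System Sciences*, 72(2):220–238, 2006.

[Bonzon *et al.*, 2007] Elise Bonzon, Marie-Christine Lagasquie-Schiex, and Jérôme Lang. Dependencies between players in Boolean games. In *Proc. of ECSQARU*, pages 743–754, 2007.

[Bridoux *et al.*, 2022] Florian Bridoux, Amélia Durbec, Kévin Perrot, and Adrien Richard. Complexity of fixed point counting problems in Boolean networks. *Journal of Computer and System Sciences*, 126, 2022. arXiv:2012.02513.

[Bridoux *et al.*, 2026] Florian Bridoux, Maximilien Gadouleau, David C. Kutner, and Adrien Richard. Period Piece: NEXPTIME-complete problems on digraphs via Boolean network dynamics. arXiv:2610.16561, 2026.

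[Butler *et al.*, 2008] Steve Butler, Mohammad T. Hajiaghayi, Robert D. Kleinberg, and Tom Leighton. Hat guessing games. *SIAM Journal on Discrete Mathematics*, 22(2):592–605, 2008.

[Gadouleau, 2018] Maximilien Gadouleau. Finite dynamical systems, hat games, and coding theory. *SIAM Journal on Discrete Mathematics*, 32(3), 2018. arXiv:1510.05824.

[Harrenstein *et al.*, 2001] Paul Harrenstein, Wiebe van der Hoek, John-Jules Meyer, and Cees Witteveen. Boolean games. In *Proc. of TARK*, pages 287–298, 2001.

[Peterson *et al.*, 2001] Gary Peterson, John Reif, and Salman Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications*, 41(7–8):957–992, 2001.

[Stockmeyer, 1976] Larry J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[Wooldridge *et al.*, 2013] Michael Wooldridge, Ulle Endriss, Sarit Kraus, and Jérôme Lang. Incentive engineering for Boolean games. *Artificial Intelligence*, 195:418–439, 2013.
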